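# The Upper Edge of the Stable Throughput Region of 1-Persistent CSMA with Exponential Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper locates the upper edge of the stable throughput region of buffered 1-persistent CSMA with untruncated exponential backoff, for a fixed number $n$ of nodes with equal Bernoulli input rates. The analysis uses the joint Markov chain of all buffers and assumes no independence among nodes. With two nodes there is no upper edge: every load below the channel limit is stable when the retransmission factor $q$ is close enough to 1. With three or more nodes, every positive load loses throughput when $q$ is close enough to 1. As the aggregate input rate $\hat\lambda$ tends to zero, this edge lies at $1-q=\exp(-\Theta(1/\hat\lambda))$, with constants depending on $n$, whereas the decoupled model predicts $1-q$ of order $\hat\lambda/\ln(1/\hat\lambda)$. For $n\ge3$ and light loads, we also find a range of $q$ below the edge in which the network is stable but its mean delay is infinite.

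## 1 Introduction

In 1-Persistent Carrier Sense Multiple Access (1P-CSMA), a node with a fresh packet transmits as soon as it finds the channel idle. Collisions are resolved by exponential backoff: a Head-Of-Line (HOL) packet that has collided $k$ times uses each transmission opportunity with probability $q^k$. The retransmission factor $q\in(0,1)$ is the design parameter.

Wong, Yin and Lee [1] studied this protocol by treating the input buffers as independent queues, as Lee and Dai [2] had done for Aloha. They recovered the throughput equation of Kleinrock and Tobagi [3] and obtained a stable throughput region of $q$ with two edges. By equation (31) of [1], the upper edge is approximately $1-\hat\lambda/G_L$, where $G_L$ is the larger root of the throughput equation. At light load, its distance from 1 has order $\hat\lambda/\ln(1/\hat\lambda)$. Their bounded delay region has the same upper edge.

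It is not evident that a finite network should have an upper edge at all. Without a cut-off phase, nodes can reduce their attempt rates indefinitely for any $q<1$. Barletta and Borgonovo [4] showed that, for every $q$, one node of a saturated network eventually captures the whole channel. Håstad, Leighton and Rogoff [5] proved that superlinear polynomial backoff, which is asymptotically gentler than every exponential rule, is stable at all loads below one. Both results suggest that $q$ close to 1 might be ideal.

Other rigorous work does not settle the question. For buffered Aloha with $q=1/2$, stability at small loads was proved in [6] and [7], and instability above $0.567+1/(4n-2)$ in [5]. Borgonovo and Cesana [8] evaluated the two-node capacity from a simplified description of the system near capacity. Combes, Mathieu and Bonald [9] gave recurrence criteria for saturated sources whose first attempt has probability less than one. The instability theorems of Aldous [10] and of Goldberg and Lapinskas [11] concern infinite populations.

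The aim of this paper is to decide whether the upper edge exists and where it lies. We show that it exists exactly when $n\ge3$. For fixed $n\ge3$, the maximum stable throughput has order $1/\ln\frac1{1-q}$ as $q\to1$. To our knowledge, neither this law nor the convergence to zero was known. The two-node case is included for contrast.

The mechanism is informally as follows. When $q$ is close to 1, two contending nodes leave barely enough idle time for a deeply backed-off third node to recover. A node silenced by a capture of length $x$ therefore stays silent for a mean time of order $x\ln\frac1{1-q}$. Its backlog then causes a new capture, which silences at least two nodes. Successive captures grow on average when $\hat\lambda\ln\frac1{1-q}$ is large.

Section 2 defines the Markov chain, and section 3 estimates the idle time left by contending nodes. Section 4 gives general conditions for stability and instability. Section 5 applies them to throughput and delay, and section 6 concludes.

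## 2 Markov Chain of Buffered 1P-CSMA

Time is divided into mini-slots of length $a$, where $1/a$ is an integer. An *epoch* is either one idle mini-slot or a transmission period of $T=1+1/a$ mini-slots. In each mini-slot, each node independently receives a packet with probability $r=a\hat\lambda/n\in(0,1)$. The packet is available from the next epoch. The channel load is

$$\rho=nrT=(1+a)\hat\lambda .$$

At the start of an epoch, node $i$ has queue length $Q_i$ and phase $k_i$, with $k_i=0$ if $Q_i=0$. Each non-empty node transmits independently with probability $p_i=q^{k_i}$. A sole transmitter delivers one packet and returns to phase 0. In a collision, every transmitter increases its phase by one. This is the protocol of [1] with infinite cut-off phase. The proofs hold for every integer $T\ge1$, and $T=1$ gives slotted Aloha.

The empty state is reachable from every state. We call the network *positive recurrent* if the empty state is positive recurrent. Write $|Q|=\sum_iQ_i$. The network has *stable throughput* if $E|Q(t)|/t\to0$ from the empty state, so that its output rate equals its input rate. Positive recurrence implies stable throughput, by bounded convergence. The upper edge is

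$$q_+=\sup\{q<1:\text{the throughput is stable}\}.$$

Define

$$b=1/q,\qquad \varepsilon=b-1,\qquad \ell=\ln(1/\varepsilon),\qquad z_i=b^{k_i}-1 .$$

Let $Z_1\le Z_2$ be the two smallest of the $z_i$. In a given epoch, let $I$, $B$ and $S_i$ indicate an idle channel, a busy channel and a success of node $i$. Put $S=\sum_iS_i$, and let $U_i$ be the increase of $z_i$ caused by a collision.

A bar denotes conditional expectation given the current state, and the *drift* of a function $f$ is $\overline{\Delta f}$. Since $p_i(1+z_i)=1$,

$$\bar U_i=\varepsilon(\bar B-\bar S_i)1_{\{Q_i>0\}},\qquad z_i\bar S_i=\bar I\,1_{\{Q_i>0\}} .\tag{1}$$

It follows that

$$\overline{\Delta z_i}=-(\bar D+\varepsilon\bar S_i)1_{\{Q_i>0\}},\qquad\text{where } D=I-\varepsilon B .\tag{2}$$

Exponential potentials of this kind are standard; see [5]. By (1), any Lipschitz function of $(Q,z)$ has bounded conditional mean absolute increments. We also use the fact that an integrable increment of a stationary sequence has mean zero.

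We call $D$ the *idle surplus*. An $m$-node network always has the same $q$, $r$ and $T$. If it is positive recurrent, $\nu_m$ denotes its stationary mean idle surplus, with $\nu_0=1$. The sign of $\nu_m$ compares the busy probability with $q$, as in the criteria of [9]. For buffered nodes we need its magnitude.

To describe large states, we allow coordinates to equal $\infty$, following the method of induced chains [12]. A node with $k_i=\infty$ is *frozen* and never transmits. The other nodes are *active*, and an active node with $Q_i=\infty$ is *saturated*. The enlarged state space is compact, and the transition kernel and the drifts of $Q_i$ and $z_i$ extend continuously to it. The boundary $\partial$, consisting of the states with an infinite coordinate, is closed and absorbing. On $\partial$, the active nodes evolve as a network of their own.

The next two lemmas are proved in the appendices. The first is a version of the capture effect of [4] in which the other nodes may have finite queues.

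**Lemma 1.** *Let $\varepsilon\le1$ and let node $i$ be saturated. Almost surely, if $i$ succeeds infinitely often, then the phases of all other nodes tend to infinity.*

**Lemma 2.** *(a) From the empty state, $Ez_i(t)\le C\sqrt{t(1+EQ_i(t))}$ for $t\ge1$, where $C$ depends on $q$ and $r$.*

*(b) From any state with finite phases, saturated nodes being allowed, $EZ_1(t)=o(t)$.*

## 3 Idle Surplus of the Channel

The following theorem shows that contending nodes leave a surplus of order $\varepsilon/\ell$.

**Theorem 1.** *For each $n\ge3$ there is $\varepsilon_0(n)>0$ such that the following holds whenever*

$$\varepsilon\le\varepsilon_0(n),\qquad r\ge\varepsilon^{1/(20n)} .\tag{3}$$

*Let $2\le m\le n$.*

*(a) From any state with finite phases, saturated nodes being allowed, the $m$-node network satisfies*

$$\limsup_{t\to\infty}\frac1tE\Big[\sum_{s<t}D(s)+Z_2(t)\Big]\le\frac{41n^2\varepsilon}{\ell}.\tag{4}$$

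*(b) If the $m$-node network is positive recurrent and $nrT\le1/(32n^2\ell)$, then $\nu_m\ge\varepsilon/(8n^2\ell)$.*

Proof: Throughout, $\varepsilon$ is small in terms of $n$. Constants in $O(\cdot)$ depend only on $n$, and $o(1)$ refers to $t\to\infty$. Write $\langle X\rangle=t^{-1}\sum_{s<t}EX(s)$. For an event $A$, write $\langle X;A\rangle=\langle X1_A\rangle$ and $\langle A\rangle=\langle1_A\rangle$.

*Step 1: a rarely crossed phase.* Let $\gamma_k$ be the average number of moves from phase $k-1$ to phase $k$ per epoch. Then $\sum_k\gamma_k\le n$. The sum of $1/k$ over the integers with $\varepsilon^{1/(2n)}\le\varepsilon k\le\varepsilon^{1/(4n)}$ is at least $\ell/(5n)$. Hence some $h$ in this range, depending on $t$, satisfies

$$\gamma:=\gamma_h\le\frac{5n^2}{h\ell}\le\varepsilon^{3/4}.\tag{5}$$

Call a node *deep* if its phase is at least $h$, and *shallow* otherwise. Empty nodes are shallow. Put $\zeta=b^h-1\le2\varepsilon h$. Nodes leave the deep set at rate at most $\gamma+o(1)$, so this set changes at rate at most $2\gamma+o(1)$.

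A deep node is silent with probability at least $\varepsilon h/2$. If all nodes are deep, then $\bar S\ge(\varepsilon h/2)^{n-1}\bar B$, and every success removes a node from the deep set. Therefore

$$\langle B;\text{all deep}\rangle\le O\big(\varepsilon/(\varepsilon h)^n\big)+o(1)\le O(\varepsilon^{1/2})+o(1).\tag{6}$$

*Step 2: empty buffers.* Let $L=\lceil\varepsilon^{-1/8}\rceil$, $i\ne j$ and $s\ge L^2+L$. We claim that

$$\begin{aligned}&\Pr\{Q_i(s)=0,\ j\text{ is shallow throughout }[s-L,s]\}\le\varepsilon^2,\\&\Pr\{Q_i(s)=Q_j(s)=0\}\le\varepsilon^2 .\end{aligned}\tag{7}$$

If $Q_i(s)=0$, then $Q_i(s-L)\le L$. If also $k_i(s-L)\ge L^2$, then node $i$ had no success in the preceding $L^2$ epochs and received at most $L$ packets in them. This has probability at most $e^{-rL^2/8}$. Otherwise $i$ is shallow throughout the window, because $L^2+L<h$. The same applies to $j$ if $Q_j(s)=0$.

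It remains to consider windows in which both nodes stay shallow. Let $\xi_i$ indicate an arrival at node $i$ in the first mini-slot of an epoch. Let $\chi$ indicate that both nodes are non-empty and shallow and that at least one is silent. In such a window, each increment of $\min(Q_i,Q_j)$ is at least $\xi_i\xi_j-\chi$. In every state, this variable has conditional mean at least $r^2-2\zeta\ge r^2/2$. By the Azuma–Hoeffding inequality, its sum over the window is non-positive with probability at most $e^{-r^4L/8}$. This proves (7).

If $j$ is shallow now but not throughout the window, it left the deep set during the window. Hence

$$\langle Q_i=0,\ j\text{ shallow}\rangle\le\varepsilon^2+L\gamma+o(1)\le O(\varepsilon^{5/8})+o(1).\tag{8}$$

To count idle epochs on this event, note that the cases $Q_j=0$ and $L\le k_j<h$ are covered by (7). In the remaining case, $j$ is non-empty with $k_j<L$, so $\bar I\le\varepsilon L$. Thus

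$$\langle I;\ Q_i=0,\ j\text{ shallow}\rangle\le O(\varepsilon^{3/2})+o(1).\tag{9}$$

Finally, if $i$ is empty and all other nodes are deep, then $\bar I\ge(\varepsilon h/2)^{n-1}$. Together with (8), this gives

$$\langle Q_i=0\rangle\le O(\varepsilon^{5/8})+O(\varepsilon^{-1/2})\langle I\rangle+o(1).\tag{10}$$

*Step 3: proof of (a).* In each state, select nodes as follows:

- If at least two nodes are shallow, select the shallow node of lowest index.
- If exactly one is shallow, select a deep node of smallest phase.
- If none is shallow, select two nodes of smallest phase.

Let $Y$ be the sum of $z_i$ over the selected nodes, so that $Z_2\le Y+\zeta$.

If the deep set does not change in an epoch, the new $Y$ is at most the sum of the new values of $z_i$ over the previously selected nodes. If it changes, the new $Y$ exceeds that sum by at most $2\zeta$. Indeed, $Y\le\max(\zeta,Z_1+Z_2)$ always holds, and there were two nodes each of which was selected or shallow. A previously shallow node now has $z_i\le\zeta$.

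By (2), a non-empty selected node contributes drift at most $-\bar D$. An empty one contributes $0\le-\bar D+\bar I$. When all nodes are deep, the total is at most $-2\bar D\le-\bar D+\varepsilon\bar B$. Summing over epochs gives

$$\langle D\rangle+\frac{EZ_2(t)}t\le4\zeta\gamma+\sum_{i\ne j}\langle I;Q_i=0,\ j\text{ shallow}\rangle+\varepsilon\langle B;\text{all deep}\rangle+o(1).$$

By (5), the first term is at most $40n^2\varepsilon/\ell$. By (9) and (6), the next two are $O(\varepsilon^{3/2})+o(1)$. This proves (4).

*Step 4: proof of (b).* Averages now denote stationary means. We may assume $\nu_m\le\varepsilon$. Then $\langle I\rangle\le2\varepsilon$, and (10) gives $\langle Q_i=0\rangle=O(\varepsilon^{1/2})$. Since (2) has mean zero,

$$\langle I;Q_i=0\rangle=\nu_m+\varepsilon\langle S_i\rangle+\varepsilon\langle B;Q_i=0\rangle\le\nu_m+\varepsilon\langle S\rangle+O(\varepsilon^{3/2}).\tag{11}$$

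Let $J=\lceil1/\varepsilon\rceil$. For $i\ne j$, consider $g(k_j)\phi$, where

$$g(k)=\sum_{u=1}^{\min(k,J)}\frac1u\le2\ell,\qquad \phi=\frac{z_j^2}{z_i+z_j},$$

and $\phi=0$ when $z_j=0$. Its increment is $g(k_j)\Delta\phi+\phi'\Delta g$, where $\phi'$ is the new value of $\phi$.

The second term is never negative, because $\phi'=0$ when $j$ succeeds. Let $A_{ij}$ be the event that $k_i\le k_j<J$ and $j$ collides. On $A_{ij}$ we have $\phi'\ge\varepsilon(k_j+1)/2$, so the second term is at least $\varepsilon/2$.

The first term vanishes unless $z_j>0$, which we now assume. If $z_i>0$, then by (1) successes change $\phi$ on average by

$$\frac{\bar I}{z_i}\cdot\frac{z_iz_j}{z_i+z_j}-\frac{\bar I}{z_j}\cdot\frac{z_j^2}{z_i+z_j}=0 .$$

Their contribution is also zero if $i$ is non-empty in phase 0, and it is $-\bar I$ if $i$ is empty. For collisions, $\phi$ is convex, with $\partial_j\phi\ge-\partial_i\phi=z_j^2/(z_i+z_j)^2$. They therefore contribute at least

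$$\frac{z_j^2}{(z_i+z_j)^2}(\bar U_j-\bar U_i)\ge-\varepsilon\bar S_j .$$

The increment of $g(k_j)\phi$ is integrable and so has mean zero. With (11), this yields

$$\langle A_{ij}\rangle\le4\ell\big(\nu_m/\varepsilon+2\langle S\rangle+O(\varepsilon^{1/2})\big).$$

In a busy epoch outside all the $A_{ij}$, every transmitter except possibly one has $p_i\le q^J\le1/2$. Each such set of transmitters is no more likely than one of its singletons. These epochs thus have rate at most $2^n\langle S\rangle$, and

$$1-2\varepsilon\le\langle B\rangle\le2^n\langle S\rangle+4n^2\ell\big(\nu_m/\varepsilon+2\langle S\rangle+O(\varepsilon^{1/2})\big).$$

Departures balance arrivals, so $\langle S\rangle\le nrT\le1/(32n^2\ell)$. For small $\varepsilon$, it follows that $4n^2\ell\,\nu_m/\varepsilon\ge1/2$. □

## 4 Stable Regions

We now relate the stability of the entire network to the surplus of smaller networks. The first condition says that a sufficient surplus guarantees stability.

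**Theorem 2.** *Let $n\ge2$, $\varepsilon\le1$ and $\rho<1$. Suppose that*

$$\nu_m>\frac{\varepsilon\rho}{1-\rho}\tag{12}$$

*for every $0\le m<n$ for which the $m$-node network is positive recurrent. Then the $n$-node network is positive recurrent.*

Proof: Put $c=(1-\rho)/(n\varepsilon)$ and $V=|Q|+c\sum_iz_i$. Let $d$ be the continuous extension of the drift of $V$. We show that $\pi(d)<0$ for every ergodic invariant distribution $\pi$ on $\partial$. Under $\pi$, the sets of frozen and saturated nodes are fixed.

Suppose some node is saturated. It succeeds infinitely often, since otherwise its finite phase would tend to infinity, contradicting stationarity. By Lemma 1 and stationarity, all other nodes are frozen. Hence

$$\pi(d)=\rho-1+(n-1)c\varepsilon<0 .$$

Otherwise, the active nodes form a stationary network with finite queues and $m<n$ nodes. Their terms in $V$ have mean drift zero. Each frozen node contributes at most $\rho/n-c\nu_m$, which is negative by (12).

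It follows that, for some $L$, the expected sum of $d$ over $L$ epochs is negative from every point of $\partial$. Indeed, if each $L$ had a counterexample, the corresponding occupation measures would have an invariant limit point $\pi$ with $\pi(d)\ge0$. By continuity and compactness, the $L$-step drift of $V$ is bounded above by a negative constant outside a finite set. Foster's criterion completes the proof. □

For the opposite condition, we need to measure how much a capture by node $l$ silences all other nodes. Define

$$H_l=\Big(\sum_{j\ne l}\frac1{z_j}\Big)^{-1},\qquad \kappa=\frac{\varepsilon}{12n^2},$$

with $H_l=0$ if some $z_j$ in the sum is zero. This function is Lipschitz, and $H_l\le\min_{j\ne l}z_j\le Z_2$.

**Lemma 3.** *Let $\varepsilon\le1$. In a network of $m$ nodes with finite phases, $2\le m\le n$,*

$$\overline{\Delta H_l}\ge4\kappa\bar S_l1_{\{H_l>0\}}-\bar I .\tag{13}$$

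*If $l$ is saturated, then $EH_l(t)\ge4\kappa\,E\sum_{s<t}S_l(s)-o(t)$.*

Proof: Inequality (13) is trivial if $H_l=0$. If $H_l>0$, then by (1) another node succeeds with probability $\bar I/H_l$. This resets $H_l$ to zero and contributes $-\bar I$. No other outcome decreases $H_l$.

Let $j\ne l$ minimize $z_j$, so that $\varepsilon\le z_j\le nH_l$. If $l$ and $j$ both transmit, then $1/z_j$ falls by at least $\varepsilon(1+z_j)/(3z_j^2)$. Hence $H_l$ rises by at least $\varepsilon(1+z_j)/(3n^2)$. This event has probability at least $\bar S_l/(1+z_j)$, which proves (13).

Now let $l$ be saturated, and let $\tau$ be the epoch following its $R$-th success. Since $z_l(\tau)=0$, equation (2) gives

$$E\sum_{\tau\le s<t}I\le\varepsilon E\sum_{\tau\le s<t}(B-S_l).$$

Summing (13) from $\tau$, we obtain

$$EH_l(t)\ge4\kappa\Big(E\sum_{s<t}S_l-R\Big)-E\sum_{\tau\le s<t}\big(4\kappa1_{\{H_l=0\}}+\varepsilon(\bar B-\bar S_l)\big).$$

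The last summand is bounded. By Lemma 1, it tends to zero if $l$ succeeds infinitely often. The probability that $l$ has finitely many but at least $R$ successes tends to zero as $R\to\infty$. Divide by $t$, let $t\to\infty$, and then let $R\to\infty$. □

**Theorem 3.** *Let $n\ge3$ and $\varepsilon<1/2$. Suppose that the left side of (4) is at most $\delta\varepsilon$ for all $2\le m<n$ and all initial states allowed in Theorem 1(a), where*

$$0\le\delta\le1,\qquad \delta<\frac{(1-2\varepsilon)\rho}{12n^3}.\tag{14}$$

*Then the $n$-node network, started empty, satisfies $\liminf_{t\to\infty}E|Q(t)|/t>0$.*

Proof: Define

$$u_l=\kappa Q_l+z_l-Z_2,\qquad v_l=\kappa Q_l+\tfrac12H_l,\qquad f=\max_l\max(u_l,v_l)-Z_1 .$$

We claim that every sequence of finite states leaving all finite sets has a subsequence along which, for some fixed $L$, the $L$-step drift of $f$ has positive lower limit.

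Pass to a subsequence converging to $y\in\partial$. We may also fix the order of the $z_i$ and the terms attaining the maxima below. Let $m$ be the number of active nodes at $y$. Limits are taken along the subsequence with $L$ fixed, and $O(1)$ terms do not depend on $L$.

*Case 1: $m\ge2$.* Here $Z_1$, $Z_2$ and all the $H_l$ are bounded along the sequence. They also stay bounded during any fixed number of epochs, so their expectations converge to those in the active network. Initially $f=\kappa Q_l+z_l+O(1)$ for some node $l$ that is frozen or saturated at $y$.

If $l$ is frozen, use $f\ge u_l-Z_1$. By (2) and Lemma 2(b), the limiting $L$-step drift is at least

$$\kappa rT\,E\sum_{s<L}B-E\Big[\sum_{s<L}D+Z_2(L)\Big]-o(L),$$

with expectations taken in the active network. The hypothesis also gives $E\sum_{s<L}I\le2\varepsilon L+o(L)$. The drift is therefore at least

$$\Big(\frac{(1-2\varepsilon)\rho}{12n^3}-\delta\Big)\varepsilon L-o(L),$$

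which is positive for large $L$.

If $l$ is saturated, then initially $f=v_l+O(1)$, and we use $f\ge v_l-Z_1$. By Lemma 3, the growth of $H_l/2$ compensates for the departures from $\kappa Q_l$. With Lemma 2(b), the limiting drift is at least $\kappa rL-o(L)$.

In the remaining cases $m\le1$, and we take $L=1$. Let distinct nodes $i$ and $j$ attain $Z_1$ and $Z_2$. Every node other than $i$ is frozen, so (1) gives

$$\overline{\Delta z_i}=-\bar I\,1_{\{Q_i>0\}}+o(1).\tag{15}$$

*Case 2: the maximum is $u_l$.* Node $l$ is frozen, since otherwise $u_l<v_l$ eventually. We have $f\ge\kappa Q_l+z_l-z_j-z_i$ everywhere, with equality initially. The drifts of $z_l$ and $z_j$ have the same limit. By (15), the limiting drift of $f$ is at least $\kappa r$.

*Case 3: the maximum is $v_l$, and $Q_i>0$.* We have $f\ge v_l-z_i$, with equality initially. By (13) and (15), the drift is at least

$$\kappa r-\kappa\bar S_l+2\kappa\bar S_l1_{\{H_l>0\}}+\tfrac12\bar I-o(1).$$

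If $l=i$ then $H_l>0$, and otherwise $\bar S_l\to0$. In both situations the lower limit is at least $\kappa r$.

*Case 4: the maximum is $v_l$, and $Q_i=0$.* Now $Z_1=0$ before and after the epoch, and $\bar I\to1$. If $l\ne i$, then $f=\kappa Q_l$ initially, and the limiting drift is at least $\kappa r$.

If $l=i$, then $f=H_i/2$. With probability $\bar I/H_i$ another node succeeds, after which $Z_2=0$. Since $n\ge3$, there is a third node $w$, and the new value of $f$ is at least $z_w$, which is at least the old $H_i$. No other outcome decreases $f$. The drift is therefore at least $\bar I/2$. This is the step that fails for two nodes, and it completes the proof of the claim.

The claim implies that there are $L_0$, $\beta>0$ and a finite set $F$ such that every $x\notin F$ has a horizon $L(x)\le L_0$ with drift at least $\beta$. Otherwise we could choose distinct states $x_N$ with drift below $1/N$ at all horizons up to $N$.

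Enlarge $F$ to contain all states reachable from the empty state in at most $L_0$ epochs. Sample the chain using the horizons $L(x)$, with $L(x)=1$ on $F$. The function $f$ is Lipschitz. It is unbounded above on states reachable from the empty state, because two nodes can collide and accumulate packets while a third stays empty.

Suppose the network were positive recurrent. Start from a reachable state with $f>\max_Ff$. The sampled chain enters $F$ within $L_0$ epochs of the first visit to the empty state, and hence in finite mean time. Until then $f$ is a submartingale with bounded conditional mean absolute increments. Optional stopping gives a contradiction.

The network is thus not positive recurrent, so it spends $o(t)$ of the first $t$ epochs in $F$ in expectation. Summing the sampled drifts gives $Ef(t)\ge\beta t/L_0-o(t)$. Since $f\le\kappa|Q|+\sum_iz_i$, Lemma 2(a) yields $\liminf E|Q(t)|/t>0$. □

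## 5 Analysis of Exponential Backoff

We now combine the conditions of section 4 with the estimates of section 3, reducing $\varepsilon_0(n)$ where necessary.

### 5.1 Upper Edge of the Stable Throughput Region

**Theorem 4.** *(a) If $n=2$ and $\rho<1$, the network is positive recurrent whenever $\varepsilon\le(1-\rho)/3$. Hence $q_+=1$.*

*(b) If $n\ge3$ and (3) holds, then*

$$\rho\le\frac1{32n^2\ell}\ \Longrightarrow\ \text{the network is positive recurrent},$$

$$\rho\ge\frac{500n^5}{\ell}\ \Longrightarrow\ \liminf_{t\to\infty}\frac{E|Q(t)|}{t}>0 .$$

*(c) Fix $n\ge3$ and $T$. For every $\rho>0$, the throughput is unstable for all $q$ sufficiently close to 1. For all sufficiently small $\rho$,*

$$\exp\Big(-\frac{500n^5}{\rho}\Big)\le\frac1{q_+}-1\le\exp\Big(-\frac1{32n^2\rho}\Big).\tag{16}$$

Proof: A single node never collides, so its stationary busy probability is at most $rT$. Thus $\nu_1\ge1-b\rho/n$.

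In (a), both $\nu_0$ and $\nu_1$ exceed $1/3$, while $\varepsilon\rho/(1-\rho)<1/3$. Theorem 2 applies.

For the first implication of (b), we have $\nu_0,\nu_1\ge1/2$. Theorem 1(b) gives $\nu_m\ge\varepsilon/(8n^2\ell)$ for every other positive recurrent smaller network. Hence (12) holds. For the second implication, Theorem 1(a) permits $\delta=41n^2/\ell$. Condition (14) follows from $12\cdot41<500(1-2\varepsilon)$.

For fixed $\rho$, the conditions for instability in (b) hold for all small $\varepsilon$. If $\rho$ is small, then $r=\rho/(nT)$ satisfies (3) for every $\varepsilon\le\exp(-1/(32n^2\rho))$. The two implications of (b) then give (16). □

In particular, for fixed $n\ge3$ and $a$, the supremum of the input rates with stable throughput is

$$\Theta\Big(1\Big/\ln\frac1{1-q}\Big)\qquad\text{as }q\to1 .$$

For two nodes, it tends to the channel limit $1/(1+a)$.

### 5.2 Mean Delay below the Upper Edge

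The stability guaranteed by Theorem 4(b) does not come with bounded delay. The proof follows one backed-off node through successive attempts, as in the non-recurrence argument of [9].

**Theorem 5.** *Let $n\ge3$, assume (3), and let $\rho\le1/(32n^2\ell)$. Then the network is positive recurrent and its stationary mean delay is infinite.*

Proof: The proof of Theorem 4(b) shows that the networks with $n$ and $n-1$ nodes are both positive recurrent. By (4), the stationary idle probability of the smaller one is at most $\varepsilon+\nu_{n-1}\le1.1\varepsilon$.

Choose a finite set $F$ of its states, containing the empty state, with stationary probability at least $1-0.1\varepsilon$. Let $F'$ be the finite set of states of these $n-1$ nodes reachable from $F$ in at most one epoch of the full network.

Suppose node $n$ is in phase $k$ and the other nodes start in $F'$. They evolve as the smaller network until node $n$ attempts, which happens after an independent geometric time of mean $b^k$. As $k\to\infty$, their distribution at that time converges to stationarity, uniformly over $F'$. Hence, for all $k$ beyond some $k_0$, with probability at least $1-1.3\varepsilon$ they are then in $F$ and one of them transmits. In that event, node $n$ enters phase $k+1$ and the others are again in $F'$.

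A state with $k_n=k_0$ and all other nodes empty is reachable. A cycle between visits to the empty state therefore contains a sojourn of node $n$ in phase $k$ with probability at least a constant times $(1-1.3\varepsilon)^k$. Arrivals during that sojourn contribute an expected area of at least $rb^k(b^k-1)$ under $Q_n$.

Since $(1-1.3\varepsilon)b^2>1$ for small $\varepsilon$, the expected area per cycle is infinite. The stationary mean queue length is thus infinite, and by Little's law so is the mean delay. □

For fixed $n\ge3$ and a sufficiently light load, Theorem 5 covers the whole range

$$\exp\big(-1/(32n^2\rho)\big)\le 1/q-1\le r^{20n}.$$

## 6 Conclusion

We have analyzed the upper edge of the stable throughput region of buffered 1P-CSMA with untruncated exponential backoff and equal input rates. The edge is absent for two nodes and present for every larger fixed population. At light load it is exponentially close to 1, much closer than the decoupled model predicts, and a wide range of stable factors below it has infinite mean delay. Both effects arise from an idle surplus of order $(1-q)/\ln\frac1{1-q}$.

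These results are asymptotic for fixed $n$. Their constants are far from optimized, and they do not address the limit $n\to\infty$ for which the decoupled model is intended. The sharp constant in (16), the exact upper edge of the bounded delay region, and whether the stable factors form an interval are not determined here.

## Appendix 1. Proof of Lemma 1

Ignore frozen nodes. First suppose that every node $j\ne i$ has phase at least $8n$, so that $z_j\ge8n\varepsilon$. With sums over $j\ne i$, put

$$\sigma=\sum_j\frac1{z_j},\qquad G=\sum_jp_j,\qquad \Psi=2\sigma z_i+8n\sum_j\ln\Big(1+\frac1{z_j}\Big).$$

Let $A$ be the event that a node other than $i$ succeeds in the next epoch. By (1), $\Pr(A)=\sigma\bar I$. Outside $A$, the quantity $\sigma$ cannot increase, and on $A$ the value of $z_i$ is unchanged. Hence

$$E[\Delta(\sigma z_i);A^c]\le\sigma\overline{\Delta z_i}\le\varepsilon G\sigma-\Pr(A).$$

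Node $j$ collides with probability $p_j-\bar S_j$. Its logarithmic term then falls by $\ln(1+(1-q)/z_j)$, which lies between $\varepsilon/(4z_j)$ and $1/(8n)$. Chebyshev's sum inequality gives $n\sum_jp_j/z_j\ge G\sigma$. Therefore

$$E[\Delta\Psi;A^c]\le2\varepsilon G\sigma-2\Pr(A)-2n\varepsilon\sum_j\frac{p_j}{z_j}+\Pr(A)\le-\Pr(A).$$

Since $e^{-x}\ge1-x$, we get $E[e^{-\Delta\Psi};A^c]\ge1$. Thus $e^{-\Psi}$, set to zero at the first success of another node, is a submartingale bounded by 1. If $z_i=0$ initially, the probability that no other node ever succeeds is at least $(1+1/(8n\varepsilon))^{-8n^2}$.

After any success of $i$, such an initial state is reached within $8n+2$ epochs with probability bounded away from zero. To see this, let every other node receive a packet in the first epoch. Then let exactly $i$ and the other nodes of phase below $8n$ transmit in each epoch, until $i$ transmits alone.

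By Lévy's zero–one law, if $i$ succeeds infinitely often, then almost surely the others succeed only finitely often. They are eventually non-empty and attempt infinitely often, so their phases tend to infinity. □

## Appendix 2. Proof of Lemma 2

(a) Put $y=1+z_i$ and $w=1+Q_i$, and let $\xi_i$ indicate an arrival in the first mini-slot of the epoch. Whether or not $i$ succeeds, the next value of $y^2/w$ is at most $1+(y+U_i)^2/(w+\xi_i)$. Since $\xi_i$ is independent of the transmissions,

$$\overline{\Delta(y^2/w)}\le1+(b^2-1)\frac yw-\frac r2\Big(\frac yw\Big)^2 .$$

The right side is bounded above by a constant. Hence $E[y^2/w]=O(t)$, and the Cauchy–Schwarz inequality gives the result.

(b) Fix $x>0$. When $Z_1\ge x$, equation (1) bounds the mean upward step of $Z_1$ by $\varepsilon n/x$. When $Z_1<x$, its next value is at most $bx+\varepsilon$. Therefore

$$EZ_1(t)\le Z_1(0)+bx+\varepsilon+\varepsilon nt/x .$$

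Take $x=\sqrt t$. □
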